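# Optimal Sample Complexity Exponents for Block MDPs with Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of samples needed to find an $\epsilon$-optimal policy for a given reward in a Block MDP with $n$ contexts, $A$ actions, horizon $H$ and a fixed number $S$ of latent states. Jedra, Lee, Proutière and Yun showed that about $n$ samples suffice when $A$ is fixed and the model is regular and separable. We drop all three conditions. Up to factors polynomial in $H$, $1/\epsilon$ and $\log(nA)$, the minimax sample complexity is then
$$n+A\,n^{\frac12-\frac{1}{2^{\min(S,H)}-2}}.$$
Each action thus costs $1,\ n^{1/3},\ n^{3/7},\ n^{7/15},\dots$ samples as $\min(S,H)$ increases, although the model has only $O(n+A)$ parameters. The lower bound holds even with a simulator. The matching algorithm is online, runs in polynomial time and uses no oracle. We also determine how the rate changes when the emissions are spread out, and when the reward must be learned.

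## 1 Introduction

A small latent state space should make reinforcement learning cheap, even when there are many possible observations. Block MDPs (BMDPs) are a basic model for testing this idea. Each of $n$ contexts belongs to one of $S$ latent states, and the dynamics depend on a context only through its latent state. When nothing is known about this assignment, guarantees based on function approximation scale as $nA$, where $A$ is the number of actions. This is no better than the tabular rate.

Jedra et al. (2023) showed that the block structure can nevertheless be exploited. They recover the latent states by clustering. For a fixed horizon, they find an $\epsilon$-optimal policy for a given reward from roughly $n\log(1/\epsilon)+1/\epsilon^2$ samples. Their analysis keeps $A$ fixed, and it requires separated clusters of comparable sizes and transition probabilities of order $1/n$. They suggest that this regularity might be relaxed by ignoring latent states that are hard to reach.

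For fixed $S$, a BMDP has $O(n+A)$ parameters, so the best conceivable extension of their result would use about $n+A$ samples. We answer two questions. (i) Is this rate achievable without regularity? (ii) If it is not, how much does the block structure save?

**Contributions.** Let $D=\min(S,H)$ and
$$\theta_D=\frac12-\frac1{2^D-2}.$$

*1. Lower bound*

(a) Every learner needs $\Omega(n+An^{\theta_D})$ samples to reach constant accuracy, even with a simulator. The rate $n+A$ therefore fails with three latent states and horizon three.

(b) If all emission probabilities are at most $\chi/n$, the bound becomes $\Omega(n+A\min\{\chi,n^{\theta_D}\})$. The assumptions of Jedra et al. imply $\chi=O(1)$.

*2. Matching algorithm*

(a) For fixed $S$, an online algorithm attains both bounds up to factors polynomial in $H$, $1/\epsilon$ and $\log(nA)$. It needs no separability or reachability assumption.

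(b) If the reward is an unknown function of the latent state and the action, the optimal exponent is $\theta_{D+1}$.

For a known reward and unrestricted emissions, the first cases are as follows.

| $\min(S,H)$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Sample complexity | $n+A$ | $n+An^{1/3}$ | $n+An^{3/7}$ | $n+An^{7/15}$ |
| Largest $A$ for which $\widetilde O(n)$ samples suffice | $n$ | $n^{2/3}$ | $n^{4/7}$ | $n^{8/15}$ |

## 2 Models and Objectives

### 2.1 Episodic block MDPs

A BMDP has a set $\mathcal X$ of $n$ contexts, $A$ actions, at most $S$ latent states and horizon $H$, where $A,S,H\ge2$. A decoding function $f$ assigns a latent state to each context. Playing $a$ at $x$ leads to $y$ with probability
$$P(y|x,a)=p(f(y)|f(x),a)\,q(y|f(y)),$$
where the emission distribution $q(\cdot|s)$ is supported on the cluster $f^{-1}(s)$. An episode is a sequence $x_1,a_1,\dots,x_H,a_H$ with $x_1\sim\mu$. The learner knows none of $f,p,q,\mu$.

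For a measure $\nu$ on $\mathcal X$, we write $\nu(s)=\nu(f^{-1}(s))$. For a function $\phi$ on $\mathcal X$, we write $q_s\phi=\sum_xq(x|s)\phi(x)$ and $P\phi(x,a)=\sum_yP(y|x,a)\phi(y)$. The law $P_h^\pi$ of $x_h$ under a policy $\pi$ satisfies
$$P^\pi_h(x)=P_h^\pi(f(x))\,q(x|f(x))\qquad(h\ge2).\tag{1}$$

### 2.2 Policy identification

We work in the reward-specific setting. The learner is given rewards $r_h(x,a)\in[0,1]$, which may depend on the context arbitrarily. It collects $T\ge1$ episodes adaptively and returns a Markov policy $\hat\pi$. Its error is
$$\Delta=\tfrac1H\big(V^\star-V^{\hat\pi}\big),$$
where $V^\pi$ is the expected total reward of $\pi$ and $V^\star=\max_\pi V^\pi$.

Our lower bound also covers learners with a simulator. Such a learner makes $TH$ adaptive queries $(x,a)$, each answered by a sample from $P(\cdot|x,a)$.

### 2.3 Assumptions

We assume only that $q(x|s)\le\chi/n$ for all $x$ and $s$, where $\chi\in[4,n]$ is known. The choice $\chi=n$ imposes no restriction. The $\eta$-regular models of Jedra et al. satisfy $q(x|s)\le\eta^2S/n$. Our results are stated in terms of
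$$N^\star=n+A\min\{\chi,n^{\theta_D}\}.$$
We will use the identities
$$1-2\theta_D=\frac1{2^{D-1}-1},\qquad \theta_D=(1-2\theta_D)(2^{D-2}-1).\tag{2}$$

## 3 Fundamental Lower Bound

**Theorem 1.** *For every $D\ge2$ there are $c_D>0$ and $n_D$ with the following property. Suppose that $\min(S,H)=D$, that $n\ge n_D$ is a multiple of 4, and that $TH\le c_DN^\star$. Then for every learner, even one with a simulator, there are a BMDP and a reward for which*
$$\mathbb E[\Delta]\ge\frac1{64D}.$$
*In this BMDP, $\mu$ is uniform, and each emission distribution is uniform on a cluster of size at least $n/\chi$.*

The hard instances are combination locks with concealed states. Almost every action leads to a uniformly random context in a large pool. The pool contains unknown sets $G_1,\dots,G_k$ of decreasing size, with $k=D-2$. One unknown action leads to $G_1$, another leads from $G_1$ to $G_2$, and so on. The last one leads from $G_k$ to the reward.

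Ordinary actions visit the contexts of these sets as often as any others in the pool. Moreover, every latent state can be reached with constant probability, so discarding states that are hard to reach does not help.

The exponent comes from the following count, which Appendix A makes rigorous. Suppose that each action is tried $M$ times, and that $u_i$ trials of the action leading from $G_i$ to $G_{i+1}$ happen to start in $G_i$. Their outcomes look uniform until two of them coincide, so the action stays hidden if $|G_{i+1}|$ is a large multiple of $u_i^2$. Blind trials hit a set of that size about $Mu_i^2/n$ times. Hence
$$u_0=M,\qquad u_{i+1}\approx Mu_i^2/n.$$
The path to the reward is never found if $u_k\approx M(M^2/n)^{2^k-1}\ll1$. By (2), this means $M\ll n^{\theta_D}$.

## 4 Exploration and Planning Algorithms

### 4.1 Algorithms

Fix an accuracy $\epsilon\in(0,1)$ and a failure probability $\zeta\in(0,1)$. For a large constant $C_0$ depending only on $S$, set
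$$L=\Big\lceil \frac{C_0H\log(nA/\zeta)}{\epsilon}\Big\rceil,\quad K=S+8,\quad \delta=L^{-K^{4S^2+1}},\quad\tau=\frac\delta n,\quad\lambda=\frac L{\delta^2}.$$
Let $m_0=\lceil\delta^{-2}n^{\theta_D}\rceil$. We are in the *collision regime* if $\chi>n^{\theta_D}$ and $n\ge30L^4m_0^2$. In that regime we set $m=m_0$. Otherwise we set $m=\lceil\delta^{-2}\chi\rceil$.

The learner keeps a list $\Psi$ of policies, each a mixture of Markov policies. A *roll-in to stage $h$* runs a uniformly chosen member of $\Psi$ until $x_h$ is observed. Let $\nu_h$ be the resulting law of $x_h$, and let $\hat\nu_h$ be its empirical estimate from $L/\tau$ roll-ins. Define
$$\mathcal K_h=\{x:\hat\nu_h(x)\ge\tau\},\qquad\mathcal K=\bigcup_{h<H}\mathcal K_h.$$

**Planning step.** The first routine estimates $PV$ without trying every action at every context. To *measure* $(x,a)$ is to average $V$ over $\lambda$ fresh transitions from $(x,a)$.

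> **Algorithm 1: Backup of $V:\mathcal X\to[0,H]$**
>
> 1. For each action $a$ and each $h<H$, draw $Lm$ contexts from $\hat\nu_h$ and keep those in $\mathcal K_h$. These are the *probes* of $a$. Measure $(x,a)$ for each probe $x$ of $a$.
> 2. Start with $B=\emptyset$. Call $x,x'\in\mathcal K$ *$t$-close* if, for every $b\in B$, the measurements of $(x,b)$ and $(x',b)$ made in this step differ by at most $tH\delta$. While some action $a$ has two 4-close probes whose step 1 measurements differ by more than $8H\delta$, add $a$ to $B$ and measure $(x,a)$ for all $x\in\mathcal K$.
> 3. Estimate $PV(x,a)$ by the step 1 measurement of any probe of $a$ that is 2-close to $x$. If $x\notin\mathcal K$ or there is no such probe, use 0.

Measurements are collected in batches, one for step 1 and one for each addition to $B$. A batch uses $8\lambda L(Am+1/\tau)$ roll-ins to each stage $h<H$. Whenever the context reached has an unfinished measurement, the corresponding action is played. The learner aborts if a batch is left unfinished or if there are more than $S^2$ additions.

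For a reward $r'$ that vanishes after stage $h'$, the routine $\mathrm{Plan}(r')$ runs backward value iteration from $\hat V_{h'}=\max_ar'_{h'}(\cdot,a)$. It estimates each $P\hat V_{h+1}$ by Algorithm 1 and returns the greedy policy.

**Exploration step.** Let $\bar r_t(x)=\max_ar_t(x,a)$. The *myopic policy* always plays an action attaining this maximum.

> **Algorithm 2: Exploration**
>
> Start with one arbitrary policy in $\Psi$. In each of $L^2$ rounds, recompute the $\hat\nu_h$ and store $\mathrm{Plan}(r)$ as a candidate. Then build the following policies for each $2\le h<H$, and add them to $\Psi$ at the end of the round.
>
> 1. *Rare contexts.* Run Plan for the reward $\mathbf 1\{x\notin\mathcal K_h\}$, paid at stage $h$ only.
> 2. *Reward features.* For each $t\le H$, run Plan for $\bar r_t$ and for $1-\bar r_t$, paid at stage $h$ only.
> 3. *Collisions.* Split each context $y$ into $\lfloor n\hat\nu_h(y)\rfloor+1$ cells. A trial of action $a$ draws $m$ contexts from $w_{h,a}=\sum_x\nu_{h-1}(x)P(\cdot|x,a)$ and puts each in a uniformly random one of its cells. The trial collides if two draws share a cell. Run $L$ trials of each action, and select an action with the most colliding trials. The new policy rolls in to stage $h-1$ and plays this action.
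>
> Finally, evaluate each candidate and the myopic policy on $L^3$ episodes, and return the best.

### 4.2 Performance guarantees

**Theorem 2.** *For every $S$ there is a constant $C_S$ such that Algorithm 2 uses at most*
$$\Big(\frac{H\log(nA/\zeta)}\epsilon\Big)^{C_S}N^\star$$
*episodes and achieves $\Delta\le\epsilon$ with probability at least $1-\zeta$. For fixed $S$, its running time is polynomial in $n$, $A$, $H$, $1/\epsilon$ and $\log(1/\zeta)$.*

Together with Theorem 1, this determines the joint dependence on $n$, $A$ and $\chi$ up to logarithmic factors. With unrestricted emissions, the block structure improves the tabular rate $nA$ by a factor of $\min\{A,n^{1-\theta_D}\}$, and by no more.

### 4.3 Sketch of the proof

Algorithm 1 is accurate at every context of $\mathcal K$ whose latent state has roll-in probability at least about $1/m$. In some round of Algorithm 2, the new policies do not substantially improve the coverage of any latent state. In that round, step 1 shows that contexts outside $\mathcal K$ hardly matter. Step 3 shows that a successor of a state with roll-in probability $\gamma$ has roll-in probability at least about $m^2\gamma^2/n$.

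This is the recursion of Section 3, with $u=m\gamma$. It covers every state that can be reached by stage $D-1$. A relevant state can lie deeper only if all $S$ states form a single chain. In that case, either step 2 shortens the recursion or the myopic policy is already near-optimal. Appendix B gives the full proof.

## 5 Learning with Unknown Rewards

Suppose now that the reward is not given. Each action returns a random reward in $[0,1]$ whose law depends only on $(f(x),a)$, and each episode also reveals $x_{H+1}$.

**Theorem 3.** *In this setting, Theorems 1 and 2 hold with $\theta_{D+1}$ in place of $\theta_D$, for the variant of Algorithm 2 described in Appendix C.*

In particular, two latent states and two decisions per episode already require $n+An^{1/3}$ samples.

## 6 Related Work

**Reinforcement learning in BMDPs.** The closest work is Jedra et al. (2023), whose model we use. Van Vuren et al. (2025) extend their clustering approach to regret and allow $A$ to grow. They keep regularity and identifiability assumptions, and their upper bound has a term of order $nA$. Guarantees based on function approximation include Du et al. (2019), Zhang et al. (2022) and, for low-rank MDPs, Huang and Cheng (2026). These scale at least as $A$ times the logarithm of the size of the function class. For arbitrary decoding functions, this is again at least of order $nA$.

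**Rates additive in contexts and actions.** Lee et al. (2023) prove that bandits with $S$ groups of identical contexts have sample complexity $\widetilde\Theta(S(n+A)/\epsilon^2)$. Lu and Zhang (2026) obtain the optimal regret and propose the extension to lumpable MDPs as future work. Theorem 3 shows that the additive sample complexity does not survive a second decision. Sam, Chen and Yu (2022) obtain additive rates for MDPs with low-rank structure, using a simulator and regularity conditions on the matrices involved. Theorem 1 shows that some such condition is necessary.

**Techniques.** Algorithm 1 adapts an idea of Lee et al.: try each action on a few random contexts, and try a few informative actions on all contexts. Rewarding rare contexts goes back to Kearns and Singh (2002). Collision tests are due to Goldreich and Ron (2000), and splitting heavy elements into cells to Diakonikolas and Kane (2016). Combination locks are standard hard instances in reinforcement learning, and our comparison of transcripts follows Patarin (2008). The numbers $\theta_D$ also arise in a different problem, quantum multi-collision finding (Liu and Zhandry, 2019).

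## 7 Conclusion and Future Work

For a fixed number of latent states, we determined how the reward-specific sample complexity of BMDPs depends on the numbers of contexts and actions. With spread-out emissions, $\widetilde O(n)$ samples suffice for up to $n$ actions. In general, they suffice only for up to about $n^{1-\theta_D}$ actions.

Our bounds are not tight in $H$ or $\epsilon$, and the proof gives the large exponent $C_S=2^{O(S^2\log S)}$. In particular, Theorem 2 does not replace the sharper dependence on $\epsilon$ that Jedra et al. obtain for regular, separable models. We leave the optimal dependence on these parameters open.

## References

- I. Diakonikolas and D. Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík and J. Langford (2019). Provably efficient RL with rich observations via latent state decoding. arXiv:1901.09018.
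- O. Goldreich and D. Ron (2000). On testing expansion in bounded-degree graphs. *ECCC*.
- R. Huang and J. Cheng (2026). Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.
- Y. Jedra, J. Lee, A. Proutière and S.-Y. Yun (2023). Nearly optimal latent state decoding in Block MDPs. *AISTATS*. arXiv:2208.08480.
- M. Kearns and S. Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore and C. Szepesvári (2023). Context-lumpable stochastic bandits. arXiv:2306.13053.
- Q. Liu and M. Zhandry (2019). On finding quantum multi-collisions. *Eurocrypt*.
- C. Lu and Z. Zhang (2026). Optimal online regret for context-lumpable bandits. arXiv:2610.18258.
- J. Patarin (2008). The "coefficients H" technique. *Selected Areas in Cryptography*.
- T. Sam, Y. Chen and C. L. Yu (2022). Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. arXiv:2206.03569.
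- T. van Vuren, F. Sloothaak, M. Wolf and J. Sanders (2025). Asymptotically optimal reinforcement learning in Block Markov Decision Processes. arXiv:2510.13748.
- X. Zhang, Y. Song, M. Uehara, M. Wang, A. Agarwal and W. Sun (2022). Efficient reinforcement learning in Block MDPs: a model-free representation learning approach. arXiv:2202.00063.

## A Proof of Theorem 1 – Lower Bound

Since $\mu$ will be uniform, an episode can be simulated with at most $H$ queries. It is therefore enough to treat learners with a simulator. We draw the instance at random and bound the average of $\mathbb E[\Delta]$. Let $w=\min\{\chi,n^{\theta_D}\}$. All $o(1)$ terms are for fixed $D$ and $n\to\infty$.

### A.1 The case $Aw\ge n$

Here $A\ge\sqrt n$ and $N^\star\le2Aw$.

**Parameters.** Set
$$\kappa=\frac1{16D^2},\qquad M=\frac{\kappa w}{16},\qquad N=\frac n2,\qquad\beta=\frac{8M}{\kappa^2N}.$$
Let $k=D-2$ if $M\ge1$, and let $k=0$ otherwise. Define $u_0=M$ and, for $0\le i<k$,
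$$u_{i+1}=\max\{\beta u_i^2,\tfrac12\},\qquad g_{i+1}=\Big\lfloor\frac{\kappa Nu_{i+1}}{2M}\Big\rfloor.$$
We claim that
$$u_k<1,\qquad u_{i+1}\le u_i,\qquad\max\Big\{\frac{2u_i^2}\kappa,\frac n\chi\Big\}\le g_{i+1}\le\frac{\kappa N}2\qquad(0\le i<k).\tag{3}$$

This is immediate if $M<1$. Otherwise, $\beta M=w^2/(32N)\le n^{2\theta_D-1}\le1$. The $u_i$ are therefore nonincreasing, which also gives the upper bound on $g_{i+1}$. By induction,
$$u_k\le\max\{\tfrac12,\ M(\beta M)^{2^k-1}\},$$
and the second term is at most $\kappa/16$ by (2). Finally, the quantity inside the floor is at least $4u_i^2/\kappa$. It is also at least $\kappa N/(4M)\ge2n/\chi\ge2$. Rounding down loses at most a factor of 2, which proves (3).

**The instance.** Fix a pool $\mathcal Y$ of $N$ contexts, and let $G_{k+1}=\mathcal X\setminus\mathcal Y$. Draw a uniformly random partition $G_0,\dots,G_k$ of $\mathcal Y$ with $|G_i|=g_i$ for $i\ge1$. Independently, draw distinct actions $b=(b_0,\dots,b_k)$ uniformly.

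A pair $(x,a)$ with $x\in\mathcal Y$ is *special* if $a=b_i$ for some $i$. It is *effective* if, in addition, $i=0$ or $x\in G_i$. The transitions are as follows.

- An effective pair with action $b_i$ leads to a uniform context in $G_{i+1}$.
- Every other pair with $x\in\mathcal Y$ leads to a uniform context in $\mathcal Y$.
- Every pair with $x\in G_{k+1}$ leads to a uniform context in $G_{k+1}$.

The initial distribution is uniform on $\mathcal X$, and the reward is $r_h(x,a)=\mathbf 1\{x\notin\mathcal Y\}$. This is a BMDP with $k+2\le S$ latent states. By (3), $|G_0|\ge N/2$, and every cluster has size at least $n/\chi$. We say that the learner *opens the lock* if it makes an effective query with action $b_k$.

**Lemma 1.** *For large $n$, a learner making at most $\kappa MA$ queries opens the lock with probability at most $1/(4D)$.*

**Conclusion.** Append to the learner's queries one episode of $\hat\pi$, started uniformly in $\mathcal Y$. The total number of queries is at most $2TH$, which is at most $\kappa MA$ if $c_D\le\kappa^2/64$. The appended episode earns nothing unless the lock is opened. By Lemma 1, its expected return is at most $H/(4D)$.

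From any start in $\mathcal Y$, playing $b_0,\dots,b_k$ in order earns $H-k-1\ge H-D+1\ge H/D$. From the other starts, all policies earn $H$. Hence $\mathbb E[\Delta]\ge3/(8D)$.

### A.2 The case $Aw<n$

Here $TH\le2c_Dn\le n/16$. The construction is a variant of the one in Theorem 5 of Jedra et al.

There are two latent states, $+$ and $-$. Each contains $n/4$ contexts whose state is known. The other contexts form $n/4$ pairs. In each pair, independently, a uniformly chosen member belongs to $+$ and the other to $-$. The emissions and $\mu$ are uniform.

Give each action a sign, using both signs. The next latent state is $+$ with probability $3/4$ if the sign of the action equals the current latent state, and with probability $1/4$ otherwise. The reward is 1 on the known contexts of state $+$, and 0 elsewhere. Then
$$V^\star-V^\pi=\frac14\sum_{h<H}\mathbb P^\pi\big[\operatorname{sign}(a_h)\ne f(x_h)\big].$$

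Under any policy, every context has probability at least $1/(2n)$ at every stage. At least $n/8$ pairs appear in no query or answer. Their assignments remain uniform given the data, so at each of their contexts $\hat\pi$ chooses the wrong sign with probability $1/2$. Therefore
$$\mathbb E[\Delta]\ge\frac{H-1}{4H}\cdot\frac1{2n}\cdot\frac n8\ge\frac1{128}\ge\frac1{64D}.$$
Together with Section A.1, this proves Theorem 1. ∎

### A.3 Proof of Lemma 1

Queries outside $\mathcal Y$ have a known law, so the learner can simulate them. We may thus assume that it makes exactly $Q=\lfloor\kappa MA\rfloor$ queries $(x_t,a_t)$, all with source $x_t\in\mathcal Y$. Let $y_t$ be the answers, and let $Z=(x_t,a_t,y_t)_{t\le Q}$.

Let $\mathbb P_0$ be the law of $(Z,b)$ when all answers are instead independent and uniform on $\mathcal Y$. Under $\mathbb P_0$, the transcript $Z$ is independent of $b$.

**Step 1: good transcripts.** Call $(Z,b)$ *good* if it has positive probability under $\mathbb P_0$ and the following hold.

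- (G1) At most $M$ queries are special.
- (G2) The answer to each special query differs from its own source, and from the sources and answers of all earlier special queries.
- (G3) For $1\le i\le k$, no context is both the answer to a query with action $b_{i-1}$ and the source of a query with action $b_i$.

The expected number of special queries is at most $(k+1)\kappa M$. Hence (G1) fails with probability at most $(k+1)\kappa$. Condition (G2) fails within the first $M$ special queries with probability at most $2M^2/N=o(1)$.

For (G3), a Chernoff bound shows that, with probability $1-o(1)$, every context is the answer to at most $6Q/N+2\log_2n$ queries. There are then at most $Q(6Q/N+2\log_2n)$ pairs $(t,t')$ with $y_t=x_{t'}$. Given $Z$, each such pair has $(a_t,a_{t'})=(b_{i-1},b_i)$ for some $i$ with probability at most $k/(A(A-1))$. The union bound is
$$O\big(M^2/N+M\log n/A\big)=o(1),$$
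because $\theta_D<1/2$ and $A\ge\sqrt n$. Altogether,
$$\mathbb P_0[\text{good}]\ge1-(k+1)\kappa-o(1).$$

**Step 2: the likelihood ratio.** Fix a good $(Z,b)$, and write $a_t=b_{i_t}$ for each special query. The learner's own probabilities cancel, so
$$\frac{\mathbb P(Z,b)}{\mathbb P_0(Z,b)}=\mathbb E_G\prod_{t\text{ effective}}\frac{N\,\mathbf 1\{y_t\in G_{i_t+1}\}}{|G_{i_t+1}|}.\tag{4}$$

We evaluate (4) by exposing the partition gradually. The label of a context is the index of its part. Start with weight 1, and process the special queries in order.

- If $x_t$ has no label yet, *draw* one from its conditional law given the labels assigned so far.
- If the query is effective and $i_t=i<k$, then $y_t$ has no label, by (G2). *Force* its label to be $i+1$. Multiply the weight by $N/g_{i+1}$ times the conditional probability of that label. If $j$ contexts already have label $i+1$, this factor is at least $1-j/g_{i+1}$.
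- If the query is effective and $i_t=k$, set the weight to 0.

Stop if the weight becomes 0. By the chain rule, (4) equals the expected final weight.

**Step 3: bounding the weight.** At most $2M\le N/2$ contexts are ever labelled. Each draw therefore gives label $i\ge1$ with conditional probability at most $2g_i/N$.

Let $W_i$ count the special queries whose source receives label $i$ by a draw. Since $Z$ is fixed,
$$\mathbb E[W_i]\le2Mg_i/N\le\kappa u_i.$$
By Markov's inequality, with probability at least $1-k\kappa$ we have $W_i\le u_i$ for all $1\le i\le k$. Assume this event.

By (G3), the source of a query with action $b_i$ is never forced to have label $i$. Hence at most $u_i$ queries with action $b_i$ are effective. For $i=0$, the same bound follows from (G1). Since $u_k<1$, no query with action $b_k$ is effective.

For $i<k$, at most $u_i+u_{i+1}\le2u_i$ contexts receive label $i+1$. By (3), the final weight is at least
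$$1-\sum_{i<k}\frac{2u_i^2}{g_{i+1}}\ge1-k\kappa.$$
The ratio (4) is therefore at least $1-2k\kappa$.

All answers in a good transcript lie in $\mathcal Y$, so the lock has not been opened. Summing over good $(Z,b)$, the probability of opening it is at most
$$(3k+1)\kappa+o(1)\le3D\kappa+o(1)\le\frac1{4D}.\qquad∎$$

## B Proof of Theorem 2 – Upper Bound

### B.1 Preliminaries and notations

**Number of episodes.** If $\chi>n^{\theta_D}$ and we are outside the collision regime, then $n^{1-2\theta_D}\le120L^4\delta^{-4}$. By (2), this gives $\chi\le n\le L^C$ for a constant $C$ depending only on $S$. So in every case, $m\le L^{C'}\min\{\chi,n^{\theta_D}\}$ for such a constant $C'$.

The algorithm uses at most $(L/\delta)^{O(1)}(n+Am)$ episodes, which gives the stated bound. Its running time is polynomial in this number.

**Concentration.** Within a round, let $\bar\nu_h(s)=\nu_h(\mathcal K_h\cap f^{-1}(s))$. Call a latent state $s$ *probed* if $\bar\nu_h(s)\ge1/m$ for some $h<H$. Call a context *known* if it lies in $\mathcal K$ and its latent state is probed. We use the following events.

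- (E1) The numbers $\hat\nu_h(x)$ and $\nu_h(x)$ are within a factor of 2 whenever either is at least $\tau$. In particular, $\nu_h(\mathcal K_h^c)\le2\delta$.
- (E2) In Algorithm 1, every action has a probe in every probed state, and every measurement has error at most $H\delta$.
- (E3) Let $J=2L(Am+1/\tau)$. In Algorithm 1, each $x\in\mathcal K_h$ is drawn from $\hat\nu_h$ at most $J\hat\nu_h(x)$ times. Each batch visits it at stage $h$ at least $\lambda J\hat\nu_h(x)\ge\lambda$ times. Hence every batch is finished.
- (E4) Every empirical collision frequency is within $1/10$ of its mean, and every final evaluation has error at most $H/L$.

By the Chernoff and Hoeffding bounds, each individual requirement fails with probability at most $2e^{-cL}$, for an absolute constant $c>0$. For (E2) and (E3), we condition on (E1). There are at most $(nAL)^C$ requirements, with $C$ depending only on $S$. For large $C_0$, they all hold with probability at least $1-\zeta$, and we assume this from now on.

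The next two lemmas are proved in Section B.3.

**Lemma 2.** *Algorithm 1 does not abort. Suppose that $r'$ vanishes after stage $h'$, and that for every policy and every $h<h'$, the context $x_h$ is unknown with probability at most $\xi$. Then the value of $\mathrm{Plan}(r')$ is within $2H^2(9\delta+\xi)$ of the optimum for $r'$.*

**Lemma 3.** *There is a round in which the following hold for all $2\le h<H$.*

*(i) Every policy $\pi$ added in the round satisfies $P_h^\pi(s)\le2\tau+2L^4\nu_h(s)$ for all $s$, and $P^\pi_h(\mathcal K_h^c)\le6L^4\delta$.*

*(ii) In the collision regime, for every action $a$ and every $Y\subseteq\mathcal K_h$,*
$$\nu_h(Y)\ge\frac{\tau m^2}{1600}\,w_{h,a}(Y)^2.$$

### B.2 Proof of Theorem 2

Fix the round given by Lemma 3. We show that either its candidate or the myopic policy has value at least $V^\star-1/L$. By (E4), the output then satisfies $\Delta\le3/L\le\epsilon$.

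**Step 1: separating scales.** Let $h^\star=\min\{S+1,H-1\}$. Consider the numbers
$$\mu(s),\qquad\max_ap(s'|s,a),\qquad\rho(s,s')=\max_t|q_s\bar r_t-q_{s'}\bar r_t|,\qquad q(\mathcal K_h^c|s)\quad(2\le h\le h^\star).$$
There are at most $4S^2$ of them. So one of the intervals $(L^{-K^{i+1}},L^{-K^i})$, $0\le i\le4S^2$, contains none of them. Write this interval as $(\sigma,\alpha)$. Then
$$\delta\le\sigma=\alpha^{S+8},\qquad\alpha\le1/L,$$
and each of the numbers is either *large* (at least $\alpha$) or *small* (at most $\sigma$).

Let $R_1$ be the set of states $s$ with $\mu(s)$ large. Let $R_{h+1}$ be the set of states $s'$ for which $\max_ap(s'|s,a)$ is large for some $s\in R_h$. Two facts follow.

- (F1) For each $s\in R_h$, some policy has $P_h^\pi(s)\ge\alpha^h$.
- (F2) Under every policy, $f(x_h)\notin R_h$ with probability at most $SH\sigma$.

The *depth* of $s$ is the least $h$ with $s\in R_h$. A state of depth $h\ge2$ has a predecessor of depth $h-1$, so finite depths are at most $S$.

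Call stage $h$ *covered* if every $s\in R_h$ is probed and, when $h\ge2$, satisfies $q(\mathcal K^c|s)\le\sigma$. At a covered stage, (F2) and (E1) show that the context is unknown with probability at most $SH\sigma+2\sigma\le L\sigma$. Suppose that all stages before $h'$ are covered. By Lemma 2, for rewards that vanish after stage $h'$, the error of Plan is then at most
$$2H^2(9\delta+L\sigma)\le L^3\sigma\le\alpha^{S+5}.\tag{5}$$
It therefore suffices to show that all stages $h<H$ are covered.

**Step 2: the chain case.** If every state of depth at most $H-1$ has depth at most $D-1$, set $\ell(h)=h$.

Otherwise $D=S\le H-1$, and the states can be listed as $s_1,\dots,s_S$, with $s_i$ of depth $i$. We call this the chain case.

Suppose first that all $\rho(s_i,s_1)$ are small. Every policy satisfies $V^\pi\le\sum_h\mathbb E^\pi[\bar r_h(x_h)]$, with equality for the myopic policy. The first term of the sum does not depend on $\pi$. By (1), each later term is within $\sigma$ of $q_{s_1}\bar r_h$. The myopic policy thus loses at most $2H\sigma\le1/L$, and we are done.

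In the chain case we may therefore let $j\in\{2,\dots,S\}$ be the least index with $\rho(s_j,s_1)$ large. Set $\ell(h)=h$ for $h<j$, and $\ell(h)=h-j+1$ for $h\ge j$.

In both cases, $\ell(h)\le D-1$ whenever $h\le H-1$ is the depth of a state.

**Step 3: the recursion.** In the collision regime, define $\gamma_1=\delta$ and $\gamma_{i+1}=\delta^2m^2\gamma_i^2/n$. This sequence decreases, since $m^2\le n$. With $e=2^{D-2}$, identity (2) and the bound $m\ge\delta^{-2}n^{\theta_D}$ give
$$m\gamma_{D-1}=m^{2e-1}n^{1-e}\delta^{3e-2}\ge1.\tag{6}$$

**Step 4: induction on the stage.** We prove the following statements for $h=1,\dots,h^\star$.

- (a) If $h\ge2$ and $s\in R_h$, then $q(\mathcal K_h^c|s)$ is small.
- (b) If $s$ has depth $h$, then $\bar\nu_h(s)\ge\gamma_{\ell(h)}$ in the collision regime, and $\bar\nu_h(s)\ge1/m$ otherwise.

By (6), statement (b) implies that $s$ is probed. So (a) and (b), for all stages up to $h$, imply that those stages are covered.

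For $h=1$ and $s\in R_1$, we have $\bar\nu_1(s)\ge\alpha-2\delta\ge\delta\ge1/m$. Now let $h\ge2$, and assume both statements for earlier stages. Then (5) applies to rewards paid at stage $h$.

*Proof of (a).* Suppose that $q(\mathcal K_h^c|s)$ is large for some $s\in R_h$. By (F1) and (1), some policy reaches $\mathcal K_h^c$ at stage $h$ with probability at least $\alpha^{S+2}$. The policy built in step 1 of Algorithm 2 does so with probability at least $\alpha^{S+2}-\alpha^{S+5}$. But Lemma 3(i) bounds this probability by $6L^4\delta\le\alpha^{S+3}$, a contradiction.

By (1), it follows that $\bar\nu_h(s)\ge\nu_h(s)/2$ for all $s\in R_h$.

*Proof of (b) outside the collision regime.* By (a), the cluster of $s$ contains some $y\in\mathcal K_h$. By (1) and (E1),
$$\nu_h(s)=\frac{\nu_h(y)}{q(y|s)}\ge\frac\delta{2\chi}.$$
Hence $\bar\nu_h(s)\ge\delta/(4\chi)\ge1/m$.

*Proof of (b) in the collision regime, when $\ell(h)=\ell(h-1)+1$.* There are a state $s'$ of depth $h-1$ and an action $a$ with $p(s|s',a)\ge\alpha$. Let $Y=\mathcal K_h\cap f^{-1}(s)$. The induction hypothesis and (a) give $w_{h,a}(Y)\ge\alpha\gamma_{\ell(h-1)}/2$. By Lemma 3(ii),
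$$\bar\nu_h(s)\ge\frac{\delta\alpha^2m^2\gamma_{\ell(h-1)}^2}{6400\,n}\ge\gamma_{\ell(h)}.$$

*Proof of (b) in the collision regime, in the chain case with $h=j$.* By the choice of $j$, some function $\phi$ of the form $\bar r_t$ or $1-\bar r_t$ satisfies
$$g:=q_{s_j}\phi-q_{s_1}\phi\ge\alpha,\qquad|q_{s_i}\phi-q_{s_1}\phi|\le\sigma\quad(i<j).$$
The states $s_i$ with $i>j$ lie outside $R_j$. By (F2) and (1), every policy therefore satisfies
$$\big|\mathbb E^\pi[\phi(x_j)]-q_{s_1}\phi-g\,P_j^\pi(s_j)\big|\le\sigma+SH\sigma\le\alpha^{S+7}.$$
Let $\pi$ be the policy built for $\phi$ in step 2 of Algorithm 2. By (F1) and (5),
$$P_j^\pi(s_j)\ge\alpha^S-\frac{\alpha^{S+5}+2\alpha^{S+7}}{\alpha}\ge\frac{\alpha^S}2.$$
Lemma 3(i) now gives $\nu_j(s_j)\ge\alpha^{S+4}/8$. Hence $\bar\nu_j(s_j)\ge\alpha^{S+4}/16\ge\delta=\gamma_{\ell(j)}$. This completes the induction.

**Step 5: later stages.** Let $2\le h<H$ and $s\in R_h$. The depth of $s$ is at most $h^\star$, so $s$ is probed. Consider a shortest nonempty walk from $R_1$ to $s$ along large transitions. It has at most $\min\{S,h-1\}$ edges, so $s\in R_{h'}$ for some $2\le h'\le h^\star$. By (a), $q(\mathcal K^c|s)\le\sigma$.

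Every stage $h<H$ is thus covered. By (5), the candidate of this round has value at least $V^\star-1/L$. ∎

### B.3 Postponed proofs

**Proof of Lemma 2.** The value $PV(x,a)$ depends on $x$ only through $f(x)$. Suppose that two probes, with latent states $s$ and $s'$, cause $a$ to be added to $B$. By (E2), the true values at $s$ and $s'$ differ by at most $6H\delta$ for each action already in $B$, and by more than $6H\delta$ for $a$. Each pair of states therefore causes at most one addition. Together with (E3), this shows that the algorithm does not abort.

Let $x$ be known, and let $a$ be any action. Some probe $x^\star$ of $a$ has the same latent state as $x$, and so is 2-close to $x$. The probe chosen in step 3 is then 4-close to $x^\star$. Since the loop has ended, their step 1 measurements differ by at most $8H\delta$. The error at $(x,a)$ is thus at most $9H\delta$.

Every estimate is either 0 or an average of values of $V$. So in Plan, all $\hat V_h$ lie in $[0,H]$, and the error at an unknown context is at most $H$. Let $e_h$ be the signed error in estimating $P\hat V_{h+1}$. For $h<h'$,
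$$\hat V_h(x)\ge r'_h(x,a)+P\hat V_{h+1}(x,a)+e_h(x,a),$$
with equality at the greedy action. Summing along a trajectory gives
$$\mathbb E[\hat V_1(x_1)]\ge V^\pi(r')+\sum_{h<h'}\mathbb E^\pi[e_h(x_h,a_h)]$$
for every $\pi$, with equality for the greedy policy. Since $\mathbb E^\pi|e_h(x_h,a_h)|\le H(9\delta+\xi)$, the lemma follows. ∎

**Proof of Lemma 3.** A round adds at most $H(2H+2)$ policies, so $|\Psi|\le L^4$ throughout. Define
$$c_h(s)=\max\Big\{\tau,\ \max_{\pi\in\Psi}P_h^\pi(s)\Big\}.$$
There are at most $SH$ such numbers. They lie in $[\tau,1]$ and never decrease. Since $SH\log_2(1/\tau)<L^2$, there is a round in which none of them more than doubles. Fix this round.

(i) Every added policy satisfies $P_h^\pi(s)\le2c_h(s)\le2\tau+2L^4\nu_h(s)$. Multiplying by $q(y|s)\le1$ and using (1), we get
$$P_h^\pi(y)\le2\tau+2L^4\nu_h(y)\qquad(y\in\mathcal X).\tag{7}$$
Summing over $\mathcal K_h^c$ and using (E1) gives $P_h^\pi(\mathcal K_h^c)\le6L^4\delta$.

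(ii) By (E1), $\nu_h(y)$ is at most $2/n$ times the number of cells of $y$. Apply (7) to the policy built in step 3 of Algorithm 2. Under the selected action, each cell then has probability at most $6L^4/n$. A trial of that action collides with probability at most $3L^4m^2/n\le1/10$. By (E4) and the selection rule, a trial of any action collides with probability at most $3/10$.

Let $Y\subseteq\mathcal K_h$ be nonempty, with $z$ cells in total, and suppose that $m\,w_{h,a}(Y)>20\sqrt z$. By a Chernoff bound, at least $10\sqrt z$ draws of a trial of $a$ fall in $Y$ with probability at least $1-e^{-5/2}$. The probability that $t$ independent, identically distributed draws from $z$ cells are distinct is largest for the uniform law, where it is at most $e^{-t(t-1)/(2z)}$. The trial would therefore collide with probability greater than $0.9$, a contradiction.

Hence $w_{h,a}(Y)^2\le400z/m^2$. Since $Y\subseteq\mathcal K_h$, we also have
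$$z\le(n+1/\tau)\,\hat\nu_h(Y)\le4\nu_h(Y)/\tau.$$
Combining the two inequalities proves (ii). ∎

## C Proof of Theorem 3 – Unknown Rewards

**Lower bound.** Take $w=\min\{\chi,n^{\theta_{D+1}}\}$. In Section A.1, use the pool $\mathcal Y=\mathcal X$, so that $N=n$, and take $k=D-1$ when $M\ge1$. The proof of (3) is unchanged, with (2) applied to $D+1$.

There is now no cluster $G_{k+1}$. Instead, an effective pair with action $b_k$ pays 1 and leads to a uniform context in $G_k$. All other pairs pay 0. This model has $k+1\le S$ latent states.

Under $\mathbb P_0$, let all observed rewards be 0. An effective query with action $b_k$ again contributes a factor 0 to (4). Since $3k+1\le3D$, Lemma 1 holds with the same proof. The optimal value is at least $H-k\ge H/D$, while the learner's expected value is at most $H/(4D)$.

In Section A.2, pay $1/4$ whenever the sign of the action equals the latent state, and 0 otherwise. These rewards reveal nothing about pairs that appear in no query or answer, so the same bound follows.

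**Upper bound.** Run Algorithm 2 with $H+1$ stages and with $\theta_{D+1}$ in place of $\theta_D$. Omit step 2 and the myopic policy.

To plan for the unknown reward, start from $\hat V_{H+1}=0$. Let each measurement average the observed reward plus $\hat V_{h+1}$ at the next context. This quantity lies in $[0,H]$, and its mean depends only on $(f(x),a)$. Lemma 2 therefore still applies, and Lemma 3 is unchanged.

The states that must be probed now have depth at most $\min(S,H)=D$. Inequality (6), with $D+1$ in place of $D$, reads $m\gamma_D\ge1$. The induction in Section B.2 thus goes through with $\ell(h)=h$, and the chain case is not needed. ∎
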